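\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\dCE}{\mathsf{dCE}}
\newcommand{\uCE}{\overline{\mathsf{dCE}}}
\newcommand{\lCE}{\underline{\mathsf{dCE}}}
\newcommand{\OPT}{\mathsf{OPT}}

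\title{A Smoothed Analysis of the Distance to Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor with smooth calibration error $\eps$ lies at distance between $\Omega(\eps)$ and $O(\sqrt\eps)$ from the nearest calibrated predictor. In the worst case, no estimator that sees only predictions and labels can narrow this quadratic gap. We ask whether the gap survives a small random perturbation.
\begin{itemize}
\item Noise in the label probabilities removes it. If they are perturbed independently by about $\sigma$, the expected distance to calibration is within a factor $O(\sigma^{-4/3})$ of the expected smooth calibration error. This holds for every predictor on every finite weighted domain, with no additive term. For equal weights the factor is $O(1/\sigma)$, which is optimal. The same bounds hold for the upper distance, which can therefore be approximated on smoothed instances with sample complexity independent of the support size.

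\item We identify the quantity that governs the gap. On an atomless domain, if the predictor's errors relative to the Bayes optimal predictor are of order $\gamma$, then its true distance equals, up to constants, its smooth calibration error at bandwidth $\gamma$.

\item Uniform noise in the predictions, which suffices for omniprediction, narrows the gap without closing it. The worst-case true distance becomes $\Theta(\eps^{2/3}\sigma^{-1/3})$ for $\eps\le\sigma^2/4$, while the upper distance remains $\Theta(\sqrt\eps)$.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\D$ be a distribution on examples $(\x,\y)\in\X\times\{0,1\}$. A predictor $p:\X\to[0,1]$ is \emph{calibrated} if $\E[\y|p(\x)]=p(\x)$. B\l{}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} proposed scoring a predictor by its $\ell_1$ distance to the nearest calibrated one, and judging other calibration measures against this \emph{true distance to calibration}. The quantity that is easy to estimate, however, is the \emph{smooth calibration error} of Kakade and Foster \cite{KF08}. An error of $\eps$ only places the true distance between $\Omega(\eps)$ and $O(\sqrt\eps)$. Both ends occur, even among instances with the same joint law of predictions and labels.

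Two results of Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} are our starting point. One shows that the quadratic gap is persistent: it also obstructs estimation of the \emph{upper} distance to calibration. The other shows that a second shortcoming of smooth calibration is fragile: its missing guarantees for decision makers are restored by a little noise. Together they suggest two questions.
\begin{itemize}
\item Does the quadratic gap survive a random perturbation of the instance, in the sense of smoothed analysis \cite{ST04}?
\item Which property of an instance decides where its true distance falls between $\eps$ and $\sqrt\eps$?
\end{itemize}
We show that the gap comes from regions where the predictor is very close to Bayes optimal. Independent noise in the label probabilities destroys such regions, and smooth calibration error then becomes a multiplicative approximation to the true distance.

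\subsection{Preliminaries}

Let $p^*(x)=\E[\y|\x=x]$ be the Bayes optimal predictor, and call $r=p^*-p$ the \emph{residual}. Inside expectations over $\D$ we write $p$ for $p(\x)$, and similarly for other functions. Following \cite{GSTT26}, the law of $(p(\x),\y)$ is the \emph{prediction-label distribution (PLD)}. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\begin{definition}[Distances to Calibration, \cite{BGHN23}]
The true distance $\dCE(p)$ is the infimum of $\E|p-q|$ over calibrated $q:\X\to[0,1]$. The upper distance $\uCE(p)$ is the same infimum with $q$ restricted to functions of $p$. The lower distance $\lCE(p)$ allows $q$ to be any calibrated random variable jointly distributed with $(p(\x),\y)$.
\end{definition}

Thus $\uCE(p)$ is the true distance of the identity predictor on the domain of prediction values, where the label probability at $t$ is $\E[\y|p=t]$.

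\begin{definition}[Smooth Calibration at a Bandwidth]
For $\gamma\in(0,1]$, let $\Psi_\gamma$ be the set of $(1/\gamma)$-Lipschitz functions $\psi:[0,1]\to[-1,1]$, and set
\[
\smCE_\gamma(p)=\sup_{\psi\in\Psi_\gamma}\E[\psi(p)(\y-p)]=\sup_{\psi\in\Psi_\gamma}\E[\psi(p)\,r].
\]
The smooth calibration error is $\smCE=\smCE_1$.
\end{definition}

Rescaling $\psi$ shows that $\smCE_{\gamma'}\le\smCE_\gamma\le(\gamma'/\gamma)\smCE_{\gamma'}$ whenever $\gamma\le\gamma'$.

\subsection{Prior Work}

\subsubsection{The Quadratic Gap}

\begin{theorem}[\cite{BGHN23}]\label{thm:bghn}
For every distribution and predictor,
\[
\tfrac12\smCE(p)\le\lCE(p)\le\dCE(p)\le\uCE(p)\le4\sqrt{\lCE(p)}\le4\sqrt{2\,\smCE(p)}.
\]
\end{theorem}

The same paper estimates $\smCE$ to additive error $\alpha$ from $O(1/\alpha^2)$ samples. It also gives two instances with the same PLD whose true distances are $\Omega(\alpha)$ and $O(\alpha^2)$. The upper distance is determined by the PLD, but separating these two values for it takes $\Omega(\sqrt k)$ samples when there are $k$ prediction values \cite{GSTT26}. Qiao \cite{Qiao26} showed that the true distance is NP-hard to compute, and that estimating it to additive error $\alpha$ takes $\Omega(\sqrt{|\X|}/\alpha)$ samples even when the features are visible.

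The closest positive results concern $N$ equally weighted points with deterministic labels. There, Qiao and Zheng \cite{QZ24} proved $\dCE\le\lCE+O(N^{-1/2})$, and Wang and Yang \cite{WY26} reduced the additive term to the optimal $O(N^{-2/3})$. Even in that setting, no purely multiplicative bound holds in the worst case \cite[Proposition 9]{QZ24}.

\subsubsection{Noise in Calibration}

Let $p_\z$ be the projection of $p+\z$ onto $[0,1]$, where $\z$ is uniform on $[-\sigma,\sigma]$. It is shown in \cite{GSTT26} that no post-processing improves a bounded proper loss of $p_\z$ by more than $O(\sigma+\smCE(p)/\sigma)$. Earlier guarantees of this kind, for other noise distributions, appear in \cite{BN24,HWY25}. Because of the additive $\sigma$, the best choice of noise again yields a square root.

Randomly perturbed label probabilities were used by Qiao and Zhao \cite{QZ25} to study truthful sequential forecasting. Our model is a batch version of theirs, with the difference that the realized probabilities are not revealed to the predictor.

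\subsection{Our Results}

The table gives the order of the largest possible distance when the perturbed instance has smooth calibration error $\eps\le\sigma^2/4$. The first row is due to \cite{BGHN23}. The last row is in expectation, and for $\uCE$ its noise is applied to each prediction value.

\begin{center}
\begin{tabular}{||l|c|c||}
\hline
Perturbation of size $\sigma$ & $\dCE$ & \rule{0pt}{2.7ex}$\uCE$\\
\hline\hline
None & \rule{0pt}{2.5ex}$\eps^{1/2}$ & $\eps^{1/2}$\\
\hline
Uniform noise in the predictions & \rule{0pt}{2.5ex}$\eps^{2/3}\sigma^{-1/3}$ & $\eps^{1/2}$\\
\hline
Noise in the label probabilities, equal weights & $\eps/\sigma$ & $\eps/\sigma$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item Our main result is the last row, together with the bound $O(\eps\sigma^{-4/3})$ for arbitrary weights. In that generality we do not know the best power of $1/\sigma$, which lies between $1$ and $4/3$.
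\item We compare the true distance, from above and below, with smooth calibration error at a bandwidth set by the residuals. This comparison involves no randomness.
\item We use the comparison to determine the middle row.
\end{itemize}

\section{Technical Overview}

\subsection{Noise in the Label Probabilities}

Let $\X$ be finite, with marginal probabilities $w_x>0$. An adversary chooses these weights, the predictor, and the law of each label probability, subject to one constraint.

\begin{definition}[Smoothed Label Probabilities]
A random function $p^*:\X\to[0,1]$ is \emph{$\sigma$-smoothed} if its values are independent and $\E|p^*(x)-a|\ge\sigma$ for all $x\in\X$ and $a\in\mathbb R$.
\end{definition}

Independent values with densities at most $1/\sigma$ are $(\sigma/4)$-smoothed. For $\sigma\le1/2$, adding independent uniform noise from $[-\sigma,\sigma]$ to arbitrary probabilities and clipping gives a $(\sigma/8)$-smoothed function, since one half of each noise interval is never clipped.

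\begin{restatable}{theorem}{Main}\label{thm:main}
Fix a finite domain with weights $w$ and a predictor $p$, and let $p^*$ be $\sigma$-smoothed. Let $K=1/\sigma$ if the weights are equal, and $K=\sigma^{-4/3}$ otherwise. Then
\[
\E_{p^*}[\dCE(p)]\lesssim K\,\E_{p^*}[\smCE(p)].
\]
If each $p^*(x)$ also has density at most $1/\sigma$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\dCE(p)\lesssim K\delta^{-2}\,\smCE(p).
\]
\end{restatable}

Applying the theorem to the domain of prediction values gives a statement about PLDs alone.

\begin{corollary}\label{cor:upper}
Fix a finitely supported distribution of predictions, and suppose that $t\mapsto\E[\y|p=t]$ is $\sigma$-smoothed. Then Theorem \ref{thm:main} holds with $\uCE$ in place of $\dCE$, where the weights are the probabilities of the prediction values.
\end{corollary}

In particular, under bounded densities, $O(1/\alpha^2)$ prediction-label samples separate $\uCE\le\alpha$ from $\uCE\ge CK\alpha$ on $99\%$ of smoothed instances, for an absolute constant $C$ and any support size. No estimator with sample complexity independent of the support size achieves a factor $o(1/\sigma)$; see Theorem \ref{thm:tight}.

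\begin{remark}[Trained Predictors]
The predictor may depend on the noise through training data. Suppose that the $p^*(x)$ are independent and uniform on intervals of length $\sigma$ inside $[1/4,3/4]$, and that $p$ is computed from at most $1/\sigma$ labels of every point. At each point the log-likelihood varies by at most $4$ over the interval. Given the data, the $p^*(x)$ are therefore independent with densities at most $e^4/\sigma$, and Theorem \ref{thm:main} applies conditionally with parameter $\sigma/(4e^4)$.
\end{remark}

To see why noise helps, take the almost balanced PLD of \cite{BGHN23,GSTT26}, in which the prediction is $1/2\pm\alpha$ with equal probability and the label is an independent fair bit. Its smooth calibration error is $\alpha^2$. One level set has total residual $\alpha/2$ and the other has $-\alpha/2$. Moving a point of weight $w$ and residual $r$ between them costs $2\alpha w$ and transfers $wr$. If enough points have residual of order $\gamma$, calibration thus costs about $\alpha^2/\gamma$. Deterministic labels give $\gamma\approx1/2$, and $p^*\equiv1/2$ gives $\gamma=\alpha$. These are the two ends of the quadratic gap. Noise guarantees $\gamma\gtrsim\sigma$, however small $\alpha$ is.

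The general proof has two difficulties. Points cannot be split and may have very different weights, and many of them still have tiny residuals. We handle the first by a rounding lemma, and the second by attaching such points to nearby points with larger residuals. Both steps lose an amount proportional to $\|w\|_2$. The noise itself forces the expected smooth calibration error to be $\Omega(\sigma\|w\|_2)$, which absorbs this loss.

\subsection{The True Distance as a Smooth Calibration Error}

The example suggests that the size of the residual acts as a bandwidth. This is true in general.

\begin{restatable}{theorem}{Bandwidth}\label{thm:bandwidth}
Suppose the marginal on $\X$ is atomless. Let $\gamma\in(0,1]$, and let $H\subseteq\X$ satisfy $\E[(|r|-\gamma)\one_H\,|\,p]\ge0$ almost surely. Then
\[
\dCE(p)\lesssim\smCE_\gamma(p)+\E\bigl[|r|\,\one_{\X\setminus H}\bigr].
\]
In particular, if $\E[|r|\,|\,p]\ge\gamma$ and $|r|\le\Gamma\le1$ almost surely, then
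\[
\tfrac12\smCE_\Gamma(p)\le\dCE(p)\lesssim\smCE_\gamma(p)\le\smCE(p)/\gamma.
\]
\end{restatable}

When $\Gamma=O(\gamma)$, this determines the true distance up to a constant. The choice $H=\{|r|\ge\gamma\}$ is always allowed and gives $\dCE\lesssim\smCE/\gamma+\gamma$, which recovers the square-root bound on atomless domains.

The condition $\E[|r|\,|\,p]\ge\gamma$ holds if $p^*$ varies enough within each level set of $p$. Such variation is known as grouping loss and has been observed in neural networks \cite{PLV23}. The condition also holds if a feature $h:\X\to[-1,1]$ has $\E[h\cdot(\y-p)\,|\,p]\ge\gamma$. In that case we can apply the theorem to the domain consisting of $p$, $h$ and a uniform random seed. So one weakly informative feature lets a randomized rule recalibrate $p$ exactly while moving it by $O(\smCE/\gamma)$, whereas a function of $p$ alone may have to move it by $\Omega(\sqrt{\smCE})$.

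\subsection{Noise in the Predictions}

We regard $p_\z$ as a predictor on the domain $\X\times[-\sigma,\sigma]$, with $\z$ independent of $(\x,\y)$.

\begin{restatable}{theorem}{Pred}\label{thm:pred}
For every $\D$, $p$ and $\sigma\in(0,1]$,
\[
\dCE(p_\z)\lesssim\smCE(p_\z)^{2/3}\,\sigma^{-1/3}.
\]
Conversely, let $\sigma\le1/12$ and $0<\eps\le\sigma^2/4$.
\begin{enumerate}[(a)]
\item Some instance has $\smCE(p_\z)\le\eps$ and $\dCE(p_\z)\gtrsim\eps^{2/3}\sigma^{-1/3}$.
\item Some instance has $\smCE(p_\z)\le\eps$ and $\uCE(p_\z)\gtrsim\sqrt\eps$.
\end{enumerate}
\end{restatable}

Noise in the predictions makes small residuals rare overall, and this improves the exponent from $1/2$ to $2/3$. Unlike noise in the label probabilities, it allows the small residuals to fill entire level sets. The instance in (a) exploits this.

\section{Noise in the Label Probabilities}\label{sec:main}

We begin with one tool for bounding the true distance from above and one for bounding it from below.

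\begin{lemma}\label{lem:group}
If $a:\X\to[0,1]$ takes finitely many values, then $\dCE(p)\le2\E|p-a|+\E\bigl|\E[r|a]\bigr|$.
\end{lemma}
\begin{proof}
The predictor $q=\E[\y|a]$ is calibrated, and $q-p=\E[r|a]+\E[p-a\,|\,a]+(a-p)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $|r|\le\Gamma\le1$ almost surely, then $\smCE_\Gamma(p)\le2\,\dCE(p)$.
\end{lemma}
\begin{proof}
Let $q$ be calibrated and $\psi\in\Psi_\Gamma$. Since $\E[\psi(q)(p^*-q)]=0$,
\[
\E[\psi(p)r]=\E[(\psi(p)-\psi(q))r]+\E[\psi(q)(q-p)]\le2\E|p-q|.\qedhere
\]
\end{proof}

\subsection{Transport With Indivisible Particles}

A \emph{particle} $i$ has a mass $m_i\ge0$, a position $t_i\in[0,1]$ and a charge $c_i\in\mathbb R$. For a finite list $\cL$ of particles, define
\[
\OPT(\cL)=\inf_a\Bigl(\sum_im_i|t_i-a_i|+\sum_t\Bigl|\sum_{i:a_i=t}c_i\Bigr|\Bigr),\qquad
S_\gamma(\cL)=\sup_{\psi\in\Psi_\gamma}\sum_ic_i\psi(t_i),
\]
where $a$ assigns each particle one destination in $[0,1]$. We call the two terms in $\OPT$ the \emph{movement} and the \emph{imbalance}. We also set
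\[
V=\sum_im_i|c_i|,\qquad G(t)=\sum_{i:t_i\le t}c_i,\qquad F=\int_0^1|G(t)|\,dt.
\]
The list is \emph{$\gamma$-mobile} if $|c_i|\ge\gamma m_i$ for every $i$.

A finite instance gives the list with one particle $(w_x,p(x),w_xr(x))$ per point. For this list $S_\gamma=\smCE_\gamma(p)$, and $\dCE(p)\le2\,\OPT$ by Lemma \ref{lem:group}. We use two immediate facts. First, $\OPT$ is subadditive under unions of lists. Second, adding or deleting a particle of charge $c$ changes $\OPT$ and $S_\gamma$ by at most $|c|$, since an added particle can be left in place.

The next lemma is the flow formulation of smooth calibration from \cite{HJTY24}, at bandwidth $\gamma$.

\begin{lemma}\label{lem:flow}
To any list $\cL$ one can add massless particles, of total absolute charge $v$, so that the new list has total charge $0$ and satisfies $v+F/\gamma=S_\gamma(\cL)$.
\end{lemma}
\begin{proof}
Let $\tau_1<\dots<\tau_n$ be the distinct positions and $e_1,\dots,e_n$ their net charges. Then $S_\gamma$ is the maximum of $\sum_ke_k\psi_k$ subject to $|\psi_k|\le1$ and $|\psi_{k+1}-\psi_k|\le(\tau_{k+1}-\tau_k)/\gamma$. The dual linear program minimizes
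\[
\sum_k|v_k|+\frac1\gamma\sum_{k<n}|g_k|(\tau_{k+1}-\tau_k)
\]
subject to $e_k+v_k=g_k-g_{k-1}$ and $g_0=g_n=0$. Take an optimal solution and add charge $v_k$ at $\tau_k$. The new list has $G=g_k$ on $[\tau_k,\tau_{k+1})$.
\end{proof}

We now realize this flow without splitting particles. As in \cite{QZ24,Qiao26}, we start from the monotonicity of optimal transport on a line. Unequal weights call for an additional step: we balance each group using particles of typical charge, so that we do not pay for the largest charge once per group.

\begin{lemma}[Rounding]\label{lem:round}
Let $\cL$ be $\gamma$-mobile, with total charge $0$, with positions in an interval of length $d>0$, and with $|c_i|\le b$ for all $i$, where $b>0$. Then
\[
\OPT(\cL)\lesssim\frac{F+db}{\gamma}+\sqrt{dV}.
\]
\end{lemma}
\begin{proof}
Particles of charge $0$ are massless and can be ignored.

\paragraph{A Balanced Order.}
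Let $R$ be the total positive charge. List the positive particles by increasing position, and tile $[0,R)$ with consecutive intervals $J_i=[u_i,u_i+|c_i|)$. Do the same, separately, for the negative particles. Let $P(u)$ and $Q(u)$ be the positions of the positive and the negative particle covering $u$. Both functions are nondecreasing. For each $t$, the sets $\{P\le t\}$ and $\{Q\le t\}$ are initial intervals whose lengths differ by $|G(t)|$. Hence $\int_0^R|P-Q|=F$.

Order all the particles by $u_i$, breaking ties arbitrarily. Consider a prefix whose last particle has left endpoint $u$. Its positive particles tile an initial interval of length between $u$ and $u+b$, and so do its negative particles. Therefore
\begin{equation}\label{eq:prefix}
\text{every prefix has total charge in }[-b,b].
\end{equation}

First move each particle to $t_i'=P(u_i)$, so that positions are nondecreasing along the order. Positive particles stay where they are. For a negative particle, mobility gives
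\[
m_i|t_i-t_i'|\le\frac1\gamma\int_{J_i}|Q(u)-P(u_i)|\,du\le\frac1\gamma\int_{J_i}|Q-P|+\frac b\gamma\Bigl(\sup_{J_i}P-P(u_i)\Bigr).
\]
These intervals are disjoint and $P$ is monotone, so the total movement is at most $(F+db)/\gamma$.

\paragraph{One Accurate Cut per Window.}
Let $L=16b/\gamma+\sqrt{V/d}$. Every mass is at most $b/\gamma\le L$. We can thus divide the order into consecutive windows $B_1,\dots,B_n$ of mass in $[L,2L]$, followed by a remainder $B_{n+1}$ of mass less than $L$. For $j\le n$, put
\[
\theta_j=\frac2L\sum_{i\in B_j}m_i|c_i|.
\]
By Markov's inequality, the particles of $B_j$ with $|c_i|\le\theta_j$ have mass at least $L/2$. Those of one sign have mass at least $L/4$; call them \emph{fine}. By mobility, their total absolute charge is at least $\gamma L/4\ge4b$.

Take the shortest prefix of the whole order in which the fine particles of $B_j$ have absolute charge at least $b$. That amount is less than $2b$, so fine particles of absolute charge at least $b$ also remain outside the prefix. By adding fine particles to the prefix, or removing them from it, we can therefore change its charge by at least $b$ in either direction, in steps of size at most $\theta_j$. Change it in the direction of $0$, and stop on reaching or crossing $0$, which happens by \eqref{eq:prefix}. This yields a set $T_j$ with
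\[
B_1\cup\dots\cup B_{j-1}\subseteq T_j\subseteq B_1\cup\dots\cup B_j,\qquad\Bigl|\sum_{i\in T_j}c_i\Bigr|\le\theta_j.
\]

\paragraph{The Groups.}
Let $T_0=B_0=\emptyset$, and let $T_{n+1}$ be the whole list. The sets $T_j$ are nested, and the first and last have charge $0$. Send each nonempty group $T_j\setminus T_{j-1}$ to the position $t'_i$ of one of its members. The imbalance is at most $2\sum_j\theta_j\le4V/L$.

Group $j$ lies in $B_{j-1}\cup B_j$, so its mass is at most $4L$. Since $t'$ is monotone, the diameters of the groups with even $j$ sum to at most $d$, and likewise for odd $j$. The additional movement is at most $8Ld$. Altogether,
\[
\OPT(\cL)\le\frac{F+db}{\gamma}+8Ld+\frac{4V}{L}\le\frac{F+129\,db}{\gamma}+12\sqrt{dV}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mobile}
Every $\gamma$-mobile list satisfies
\begin{align}
\OPT&\lesssim S_\gamma+\sqrt V+\|c\|_\infty/\gamma,\label{eq:mobile1}\\
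\OPT&\lesssim\gamma^{-1/3}\bigl(S_\gamma+\|c\|_2\bigr)+\sqrt V.\label{eq:mobile2}
\end{align}
\end{lemma}
\begin{proof}
Assume some charge is nonzero, as otherwise $\OPT=0$. Add the particles of Lemma \ref{lem:flow}, so that $v\le S_\gamma$ and $F\le\gamma S_\gamma$. An added particle can be divided into smaller ones of the same sign without changing $v$, $G$ or $V$. Divide them until their absolute charges are at most $\|c\|_\infty$, apply Lemma \ref{lem:round} with $d=1$, and delete them at cost $v$. This proves \eqref{eq:mobile1}.

For \eqref{eq:mobile2}, let $d=\gamma^{4/3}$. The function $G$ vanishes outside $[0,1)$. Averaging over $s\in[0,d)$ gives a grid $s_k=s+kd$, $k\in\mathbb Z$, with $\sum_k|G(s_k)|\le F/d$. Let $\cL_k$ consist of the particles in $(s_k,s_{k+1}]$, together with massless particles of charge $G(s_k)$ at $s_k$ and $-G(s_{k+1})$ at $s_{k+1}$, omitted if zero. It has total charge $0$, and its cumulative charge equals $G$ on $[s_k,s_{k+1})$ and vanishes elsewhere.

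Let $V_k$ be the value of $V$ for $\cL_k$, and let $b_k$ be the largest absolute charge of an original particle in it, or $0$ if there is none. If $b_k=0$, the list is massless and $\OPT(\cL_k)=0$. Otherwise, divide the added particles until their absolute charges are at most $b_k$, and apply Lemma \ref{lem:round}. At most $3/d$ cells meet $[0,1]$, so Cauchy--Schwarz gives
\[
\sum_k\OPT(\cL_k)\lesssim\frac F\gamma+\frac d\gamma\sum_kb_k+\sum_k\sqrt{dV_k}\le S_\gamma+\frac{\sqrt{3d}}{\gamma}\|c\|_2+\sqrt{3V}.
\]
Deleting all added particles costs at most $v+2F/d\le3\gamma^{-1/3}S_\gamma$. Finally, $\sqrt d/\gamma=\gamma^{-1/3}$.
\end{proof}

\subsection{Bundling a Smoothed Instance}

We return to the setting of Theorem \ref{thm:main}. Write $A=\|w\|_2$ and $\gamma=\sigma/18$, and note that $\sigma\le1/2$. Let $\cL$ be the list of the instance.

\begin{lemma}\label{lem:bundle}
There are a $\gamma$-mobile list $\cL'$ and a number $Z\ge0$, both depending on $p^*$, such that $\E_{p^*}[Z]\lesssim A$ and
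\[
\OPT(\cL)\le\OPT(\cL')+Z,\qquad S_\gamma(\cL')\le\smCE_\gamma(p)+Z.
\]
Moreover, $\cL'$ has $V\le3A^2$, $\|c\|_2\le\frac32A$ and $\|c\|_\infty\le\frac32\|w\|_\infty$.
\end{lemma}
\begin{proof}
Call $x$ \emph{strong} if $|r(x)|\ge\gamma$, and \emph{weak} otherwise. For $W=1,1/2,1/4,\dots$, let class $W$ consist of the points with weight in $(W/2,W]$. Each weak point will be either discarded or attached to a strong \emph{host} in its class. A host $x$ accepts at most
\[
k_x=\bigl\lfloor(|r(x)|/\gamma-1)/4\bigr\rfloor
\]
weak points. Each strong point and the points attached to it form one particle of $\cL'$, located at the strong point's prediction and carrying their total mass and charge.

\paragraph{Properties of the Bundles.}
The mass $M$ attached to $x$ is at most $2k_xw_x$, so $2\gamma M\le w_x(|r(x)|-\gamma)$. The charge $c$ of the bundle therefore satisfies
\[
\gamma(w_x+M)\le w_x|r(x)|-\gamma M\le|c|\le w_x|r(x)|+\gamma M\le\tfrac32w_x.
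\]
This gives mobility and both norm bounds. Also, $|c|\le3w_{x'}$ for every member $x'$ of the bundle, so $V\le3A^2$. Define
\[
Z=\gamma\sum_{x\text{ discarded}}w_x+\sum_{x\text{ attached}}w_x\,|p(x)-p(\mathrm{host}(x))|.
\]
Sending attached points to their hosts' destinations, and leaving discarded points in place, proves the bound on $\OPT$. A weak point has absolute charge at most $\gamma w_x$, and test functions are bounded by $1$ and $(1/\gamma)$-Lipschitz. This proves the bound on $S_\gamma$.

\paragraph{Choosing the Hosts.}
Fix a class $W$ and let $s=\sigma A/W$. The class has mass at most $2A^2/W$, so discarding all of its weak points would contribute at most $As$ to $Z$. If $s\le1$, we do so.

If $s>1$, let $B=\lceil\sqrt s/\sigma\rceil$, so that $BW\le2A/\sqrt s$. Sort the class by prediction and divide it into consecutive blocks of $B$ points, with at most one incomplete block. The blocks do not depend on $p^*$. Call a complete block \emph{good} if its absolute residuals sum to at least $\sigma B/2=9\gamma B$. They are independent, lie in $[0,1]$, and each have mean at least $\sigma$. By the Chernoff bound, a complete block fails to be good with probability at most $e^{-\sigma B/8}\le e^{-\sqrt s/8}$.

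The hosts in a good block have total capacity at least
\[
\sum_{x\text{ in the block}}\Bigl(\frac{|r(x)|}{4\gamma}-\frac54\Bigr)\ge B,
\]
where including the weak points only lowers the sum. We attach all weak points of a good block inside that block, and discard the remaining weak points.

Each block has mass at most $BW$, and the blocks' ranges of predictions have total length at most $1$. So attachments contribute at most $BW$ to $Z$, and so does the incomplete block. The expected contribution of the class is therefore at most $A(4/\sqrt s+se^{-\sqrt s/8})$.

The values of $s$ form a geometric progression with ratio $2$. Summing over the classes,
\[
\E_{p^*}[Z]\le A\sum_{s\le1}s+A\sum_{s>1}\Bigl(\frac4{\sqrt s}+se^{-\sqrt s/8}\Bigr)\lesssim A.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\Main*

\begin{proof}
We first show that for every outcome of $p^*$,
\begin{equation}\label{eq:pointwise}
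\dCE(p)\lesssim K\bigl(\smCE(p)+\sigma(Z+A)\bigr).
\end{equation}
By Lemma \ref{lem:bundle}, $\dCE(p)\le2\,\OPT(\cL')+2Z$ and $S_\gamma(\cL')\le\smCE(p)/\gamma+Z$. For arbitrary weights, \eqref{eq:pointwise} now follows from \eqref{eq:mobile2}.

For equal weights, $\|w\|_\infty=A^2$. If $A\le\sigma$, then $\|w\|_\infty/\gamma\lesssim A$, and \eqref{eq:pointwise} follows from \eqref{eq:mobile1}. If $A>\sigma$, Theorem \ref{thm:bghn} gives
\[
\dCE(p)\lesssim\sqrt{\smCE(p)}\le\smCE(p)/\sigma+\sigma\le\smCE(p)/\sigma+A.
\]

It remains to compare $\sigma A$ with the smooth calibration error. Constant test functions show that $\smCE(p)\ge|\Delta|$, where $\Delta=\sum_xw_xr(x)$. Let $r'$ be an independent copy of $r$, and put $\xi_x=w_x(r(x)-r'(x))$. These variables are independent and symmetric, and $\E|\xi_x|\ge\sigma w_x$. By the inequalities of Khintchine and Jensen,
\[
2\E|\Delta|\ge\E\Bigl|\sum_x\xi_x\Bigr|\gtrsim\E\Bigl[\Bigl(\sum_x\xi_x^2\Bigr)^{1/2}\Bigr]\ge\Bigl(\sum_x(\E|\xi_x|)^2\Bigr)^{1/2}\ge\sigma A.
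\]
Taking expectations in \eqref{eq:pointwise} proves the first claim.

For the second we use \cite[Theorem 1.2]{RV15}: if independent real variables have densities at most $D$, then every linear combination of them whose coefficient vector has Euclidean norm $1$ has density at most $\sqrt2D$. Thus $\Delta/A$ has density at most $\sqrt2/\sigma$, and $|\Delta|\ge\delta\sigma A/6$ with probability at least $1-\delta/2$. By Markov's inequality, $Z\lesssim A/\delta$ with probability at least $1-\delta/2$. When both events occur, $\sigma(Z+A)\lesssim\delta^{-2}\smCE(p)$.
\end{proof}

\subsection{Tightness}

The factor $1/\sigma$ is needed by every estimator whose sample size does not grow with the domain. The proof uses the collision argument of \cite{GSTT26,Qiao26}.

\begin{theorem}\label{thm:tight}
Let $0<\alpha\le\sigma\le1/4$, and let $N$ be even and sufficiently large. On $N$ equally weighted points there are a predictor and two $\sigma$-smoothed choices of $p^*$ with the following properties. In each case, with probability at least $0.99$, we have $\smCE=\Theta(\alpha^2)$ and
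\[
\dCE=\uCE\gtrsim\alpha^2/\sigma\ \text{ in case (a)},\qquad\dCE=\uCE\lesssim\alpha^2\ \text{ in case (b)}.
\]
Distinguishing the cases with constant advantage takes $\Omega(\sqrt N)$ samples $(\x,\y)$.
\end{theorem}
\begin{proof}
Choose distinct predictions, half within $1/N$ of $1/2-\alpha$ and half within $1/N$ of $1/2+\alpha$. Since $p$ is injective, $\dCE=\uCE$. Let the $p^*(x)$ be independent and uniform on $[1/2-2\sigma,1/2+2\sigma]$ in case (a), and on $[0,1]$ in case (b).

In both cases the total residuals of the two halves tend to $\pm\alpha/2$ as $N\to\infty$. Hence $\smCE_\gamma\to\alpha^2/\gamma$, in probability and in mean, for each fixed $\gamma\in[\alpha,1]$. In case (a) we have $|r|\le4\sigma$ for large $N$, so Lemma \ref{lem:lower} gives $\dCE\ge\frac12\smCE_{4\sigma}\to\alpha^2/(8\sigma)$. Case (b) is $1/4$-smoothed, so the upper bound follows from Theorem \ref{thm:main} and Markov's inequality.

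A sample of size $n$ repeats a point with probability at most $n^2/N$. Given that it does not, its labels are independent fair bits in both cases.
\end{proof}

\section{The True Distance as a Smooth Calibration Error}

On an atomless domain the particles can be made arbitrarily small, and the rounding terms disappear.

\Bandwidth*

\begin{proof}
Let $\beta=\E[|r|\one_{\X\setminus H}]$. Fix $\eta>0$ and $n\in\mathbb N$, and partition $[0,1]$ into finitely many intervals $I$ of length at most $\eta$. We partition $\X$ into cells, where a set $C$ has mass $\Pr[C]$ and charge $\E[r\one_C]$.

For each $I$, the set $\{p\in I\}\setminus H$ is one cell. The set $H_I=\{p\in I\}\cap H$ satisfies $\E[|r|\one_{H_I}]\ge\gamma\Pr[H_I]$. If its absolute charge is at least $\gamma\Pr[H_I]/3$, keep it as one piece. Otherwise, split it according to whether $r\ge0$. The absolute charges of the two pieces have sum at least $\gamma\Pr[H_I]$ and differ by less than $\gamma\Pr[H_I]/3$, so each is at least $\gamma\Pr[H_I]/3$. In either case, every piece has absolute charge at least $\gamma/3$ times its mass.

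Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. Applied to mass and charge, it lets us divide each piece into $n$ cells of equal mass and equal charge.

Make each cell a particle, located at any point of its interval $I$. By Lemma \ref{lem:group}, the resulting list has $\dCE(p)\le2\,\OPT+2\eta$. It also has $S_\gamma\le\smCE_\gamma(p)+\eta/\gamma$. Deleting the cells outside $H$ changes $\OPT$ and $S_\gamma$ by at most $\beta$. It leaves a $(\gamma/3)$-mobile list with $\|c\|_\infty\le1/n$ and $V\le1/n$. Since $S_{\gamma/3}\le3S_\gamma$, inequality \eqref{eq:mobile1} gives
\[
\dCE(p)\lesssim\smCE_\gamma(p)+\beta+\frac\eta\gamma+\frac1{\sqrt n}+\frac1{n\gamma}.
\]
Let $\eta\to0$ and $n\to\infty$. The last assertion of the theorem follows by taking $H=\X$ and using Lemma \ref{lem:lower}.
\end{proof}

\section{Noise in the Predictions}

\Pred*

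\subsection{Proof of the Upper Bound}

Let $\eps=\smCE(p_\z)$, $r=p^*-p_\z$ and $\gamma\in(0,1]$. The domain $\X\times[-\sigma,\sigma]$ is atomless, so Theorem \ref{thm:bandwidth} with $H=\{|r|\ge\gamma\}$ gives
\[
\dCE(p_\z)\lesssim\eps/\gamma+\E\bigl[|r|\,\one[|r|<\gamma]\bigr].
\]
Given $\x$, the variable $p^*-p-\z$ has density at most $1/(2\sigma)$. So the event $0<p_\z<1$ contributes at most $\gamma^2/(2\sigma)$ to the expectation. On the event $p_\z=0$ we have $r=p^*$. Using $\psi(t)=\max(0,1-t/\gamma)$,
\[
\E\bigl[p^*\one[p_\z=0]\bigr]\le\E[\psi(p_\z)p^*]=\E[\psi(p_\z)r]+\E[\psi(p_\z)p_\z]\le\frac\eps\gamma+\frac{\gamma^2}{2\sigma}.
\]
The event $p_\z=1$ is symmetric. Hence $\dCE(p_\z)\lesssim\eps/\gamma+\gamma^2/\sigma$. Take $\gamma=(\sigma\eps)^{1/3}$, or let $\gamma\to0$ if $\eps=0$.\qed

\subsection{Proof of the Lower Bounds}

Both examples modify an instance that is exactly calibrated after smoothing. Let $U$ be uniform on $[-1,1]$. Independently, let $X$ have the density below, and let $Y$ be the indicated function of $X$.
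\begin{center}
\begin{tabular}{||c|c|c||}
\hline
Range of $x$ & Density of $X$ & $Y$\\
\hline\hline
$|x|<1$ & $1/10$ & $0$\\
\hline
$1\le|x|<3$ & $1/10$ & $2\,\sign(x)$\\
\hline
$3\le|x|\le5$ & $(5-|x|)/10$ & $\frac32(|x|-1)\,\sign(x)$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:base}
The variable $T=X+U$ satisfies $\E[Y|T]=T$ and $\E|Y|=\E|T|$.
\end{lemma}
\begin{proof}
We must show that $Y-t$ integrates to $0$ against the density of $X$ on $[t-1,t+1]$. By symmetry assume $t\ge0$, and drop the factor $1/10$. For $t\in[0,2]$, the integral is $-t(2-t)+t(2-t)=0$. For $t=2+s$ with $s\in[0,2]$, it is
\[
-s(2-s)+\int_0^s(2-u)\bigl(1+\tfrac32u-s\bigr)\,du=0.
\]
For $t=6-s$ with $s\in[0,2]$, it is $\int_0^su(s-\frac32u)\,du=0$. Finally, $YT\ge0$ always, so $\E|Y|=\E[\sign(T)Y]=\E|T|$.
\end{proof}

Set $p=1/2+\sigma X$, $p^*=1/2+\sigma Y$ and $\z=\sigma U$. Since $\sigma\le1/12$, all values lie in $[0,1]$ and $p_\z=1/2+\sigma T$ is never clipped. This remains true in both modifications below, and both have mean residual $0$. Adding a constant to a test function therefore has no effect, and rescaling gives
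\begin{equation}\label{eq:scale}
\smCE(p_\z)\le\sigma^2\sup_\phi\E[\phi(T)(Y-T)].
\end{equation}
Here $\phi$ ranges over $1$-Lipschitz functions with $\phi(0)=0$, and $T,Y$ are replaced by their modified versions.

\begin{proof}[Proof of Theorem \ref{thm:pred}(a)]
Let $h=(4\eps/\sigma^2)^{1/3}\le1$. Keep $Y$, and change the prediction to $1/2+\sigma X'$, where $X'=(1+h)\,\sign(X)$ if $1\le|X|\le1+h$ and $X'=X$ otherwise. Let $T'=X'+U$. On the modified event, $T$ and $T'$ almost surely have the sign of $X$. Thus
\[
\E|T'|-\E|T|=\E\bigl[|X'|-|X|\bigr]=h^2/10.
\]
Any calibrated predictor $1/2+\sigma Q$ has $Q=\E[Y|Q]$, so $\E|Q|\le\E|Y|=\E|T|$ by Jensen's inequality and Lemma \ref{lem:base}. It follows that $\E|T'-Q|\ge h^2/10$, and
\[
\dCE(p_\z)\ge\sigma h^2/10\gtrsim\eps^{2/3}\sigma^{-1/3}.
\]

The mean residual is $0$ by symmetry. Fix $\phi$ as in \eqref{eq:scale}, and let $\Phi(x)=\frac12\int_{x-1}^{x+1}\phi(t)(2-t)\,dt$. For $x\in[1,1+h]$,
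\[
|\Phi'(x)|=\tfrac12\bigl|\phi(x+1)(1-x)-\phi(x-1)(3-x)\bigr|\le\tfrac12(3h+2h).
\]
By Lemma \ref{lem:base}, $\E[\phi(T)(Y-T)]=0$. Replacing $T$ by $T'$ changes the contribution of $X>0$ by at most
\[
\frac1{10}\int_1^{1+h}|\Phi(1+h)-\Phi(x)|\,dx\le\frac{h^3}8,
\]
and the same bound holds for $X<0$. Hence $\smCE(p_\z)\le\sigma^2h^3/4=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}(b)]
Since $\sigma/\sqrt\eps\ge2$, there is an even integer $n\in[\sigma/\sqrt\eps,\,2\sigma/\sqrt\eps]$. Keep the predictions, and replace $Y$ by $Y'=Y+\cos(\pi nX)\one[|X|<1]$. The density of $T$ is $1/10$ on $[-2,2]$. Integrating the cosine and using Lemma \ref{lem:base},
\[
\E[Y'-T\,|\,T=t]=\frac{g(t)}{2\pi n},\qquad\text{where }g(t)=-\sin(\pi n|t|)\,\one[|t|\le2].
\]
The function $t\mapsto\int_{-\infty}^tg$ vanishes outside $[-2,2]$ and is bounded by $2/(\pi n)$. So the mean residual is $0$, and integration by parts in \eqref{eq:scale} gives
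\[
\smCE(p_\z)\le\sigma^2\cdot\frac1{20\pi n}\cdot\frac8{\pi n}\le\eps.
\]

On the domain of prediction values, the residual is bounded by $\Gamma=\sigma/(\pi n)$. The function $\psi(u)=g((u-1/2)/\sigma)$ belongs to $\Psi_\Gamma$. Applying Lemma \ref{lem:lower} on that domain,
\[
\uCE(p_\z)\ge\frac12\cdot\frac\sigma{20\pi n}\int_{-2}^2g(t)^2\,dt=\frac\sigma{20\pi n}\gtrsim\sqrt\eps.\qedhere
\]
\end{proof}

\end{document}
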